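\documentclass[amsmath,amsfonts,aps,onecolumn,twoside]{revtex4}

\usepackage{amsmath,amssymb,amsthm}

\newcommand*{\cE}{\mathcal{E}}
\newcommand{\Tr}{\mathop{\mathrm{tr}}\nolimits}
\newcommand{\lb}{\bar{\lambda}}
\newcommand{\mb}{\bar{\mu}}
\newcommand{\Smin}{S_{\rm min}}
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\title{An additive remainder in the quantum entropy power inequality,\\ and limits on communication through non-Gaussian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Quantum entropy power inequalities bound the entropy leaving a beam splitter by the entropies of its two independent inputs. The best bound of this kind is the recently proved entropy photon-number inequality. It is trivial for pure inputs, although these can produce a very noisy output. We add to the entropy power inequality an explicit remainder, valid for all independent states, which is additive under tensor products and vanishes only if both inputs are Gaussian. The new bound is strictly stronger than the photon-number inequality whenever the inputs have the same finite entropy and are not both Gaussian, and the gain per mode can be arbitrarily large. For unequal entropies neither bound implies the other. The result comes from a four-input inequality with an optimal leading coefficient, which at finite energy also covers amplifiers and separate quantum memories of finite entropy. We also remove the finite-energy assumption from the photon-number inequality. For additive noise channels with a finite-energy environment, we lower the resulting upper bound on the classical capacity for every pure non-Gaussian environment. At rational transmissivity we show that their minimum output entropy is additive up to a factor independent of the environment. At transmissivity $1/2$ a factor of $4$ suffices.
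\end{abstract}

\maketitle

\section{Introduction and statement of results}

The classical capacity of a quantum channel is the regularized Holevo information \cite{SW97,Holevo98}. Upper bounds on it are hard to obtain, because a signal entangled over many channel uses may emerge with less entropy than any product signal \cite{Hastings09}. One therefore needs lower bounds on the output entropy that grow linearly with the number of uses.

K\"onig and Smith found such bounds for bosonic channels by proving a quantum entropy power inequality (EPI) \cite{KS13,KS14}. The capacity of the thermal noise channel, their main example, is now known exactly \cite{GGCH14}. Their inequality has also been strengthened several times, most recently by a proof \cite{OpenAI26} of the entropy photon-number inequality (EPnI) conjectured by Guha, Erkmen and Shapiro \cite{GES07}.

Much less is known about non-Gaussian noise. The additive noise channel $\cE_{\lambda,\sigma}$ mixes the signal with an environment in the state $\sigma$ at a beam splitter of transmissivity $\lambda\in(0,1)$. Let $\sigma$ be a one-mode state with zero mean and mean photon number $N_E<\infty$. Inserting the EPnI into the argument of \cite{KS13} (see also \cite{HK18}) bounds the capacity at signal photon number $N$ by
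\begin{align}\label{Eq:OldUB}
C(\cE_{\lambda,\sigma},N)\leq g\left(\lambda N+\lb N_E\right)-g\left(\lb\, g^{-1}(S(\sigma))\right).
\end{align}
Here $\lb=1-\lambda$ and $g(x)=(x+1)\ln(x+1)-x\ln x$. All entropies and capacities are in nats. The subtracted term sees only the entropy of the environment. For a number state it is zero, so Eq.~(\ref{Eq:OldUB}) leaves open the possibility that entangled signals cross the channel with vanishing output entropy per use.

We rule this out by adding to the EPI a term that measures the non-Gaussianity of the inputs. The new inequality, Eq.~(\ref{Eq:Main}), holds for all independent states of any finite number of modes. It strictly improves Eq.~(\ref{Eq:OldUB}) for every pure non-Gaussian $\sigma$. For rational $\lambda$ and any finite-energy environment, it also shows that entanglement can reduce the minimum output entropy per use by at most a factor depending on $\lambda$ alone.

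\section{Entropy power inequality with a remainder}\label{Sec:EPI}

Let $X$ and $Y$ be $n$-mode systems, with quadrature vectors $R^X=(Q^X_1,P^X_1,\dots,Q^X_n,P^X_n)$ and $R^Y$. For $0<\lambda<1$, the beam splitter output $X\boxplus_\lambda Y$ has quadratures $\sqrt{\lambda}R^X+\sqrt{\lb}R^Y$. For independent inputs of finite energy, meaning finite mean photon number, three successively stronger bounds are known:
\begin{align}
S(X\boxplus_\lambda Y)&\geq \lambda S(X)+\lb S(Y),\label{Eq:KS}\\
e^{S(X\boxplus_\lambda Y)/n}&\geq \lambda e^{S(X)/n}+\lb e^{S(Y)/n},\label{Eq:DMG}\\
g^{-1}\left(S(X\boxplus_\lambda Y)/n\right)&\geq \lambda\, g^{-1}\left(S(X)/n\right)+\lb\, g^{-1}\left(S(Y)/n\right).\label{Eq:EPnI}
\end{align}
K\"onig and Smith proved the first, and the second for $\lambda=1/2$ \cite{KS13,KS14}. De Palma, Mari and Giovannetti proved the second for all $\lambda$ \cite{DMG14}. It was extended to quantum memories in \cite{DT18}, which also settled the regularity questions, and to overlapping groups of inputs in \cite{BM26}. The third bound is the EPnI \cite[Theorem 1.1]{OpenAI26}. Thermal states saturate it, so any better bound must depend on more than $S(X)$ and $S(Y)$.

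The extra quantity we use is the following. Given independent $n$-mode systems $X_1$ and $X_2$, let $X_\pm$ be the two outputs of a balanced beam splitter, with quadratures $(R^{X_1}\pm R^{X_2})/\sqrt2$. Let
\begin{align}\label{Eq:K}
K(X_1,X_2)=I(X_+:X_-)
\end{align}
be their mutual information, and write $K(X)$ when $X_1$ and $X_2$ are copies of $X$. The quantity $K(X)$ is additive under tensor products and is zero exactly for Gaussian states (Section~\ref{Sec:K}). For $0<\mu<1$ and $\mb=1-\mu$, put
\begin{align}\label{Eq:r}
r_\mu(x,y)=\frac{\mu\mb}{2}\max\{x,y\}+\frac{\min\{\mu,\mb\}^2}{2}\min\{x,y\}.
\end{align}
Thus $r_\mu(x,y)\geq\frac14\min\{\mu,\mb\}(x+y)$ for $x,y\geq0$, and $r_{1/2}(x,y)=(x+y)/8$.

We prove that, for every $n$, every $0<\lambda<1$ and all independent states of $X$ and $Y$,
\begin{align}\label{Eq:Main}
S(X\boxplus_\lambda Y)\geq \lambda S(X)+\lb S(Y)+r_\lambda\big(K(X),K(Y)\big).
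\end{align}
No energy assumption is made, and both sides take values in $[0,\infty]$. If $S(X)$ and $S(Y)$ are finite, we also have the exponential form
\begin{align}\label{Eq:MainExp}
S(X\boxplus_\lambda Y)\geq n\ln\left(\lambda e^{S(X)/n}+|\lb| e^{S(Y)/n}\right)+r_\mu\big(K(X),K(Y)\big),
\qquad
\mu=\frac{\lambda e^{S(X)/n}}{\lambda e^{S(X)/n}+|\lb| e^{S(Y)/n}}.
\end{align}
The absolute values are included for the amplifier case below. The argument that frees these bounds from an energy assumption also shows that the EPnI holds for all independent states, with the convention $g^{-1}(\infty)=\infty$.

When $S(X)=S(Y)<\infty$, Eqs.~(\ref{Eq:KS})--(\ref{Eq:EPnI}) coincide, and Eq.~(\ref{Eq:Main}) is strictly stronger unless both inputs are Gaussian. This case includes all pairs of pure states, where number states give an arbitrarily large gain per mode. For unequal entropies, Eq.~(\ref{Eq:MainExp}) beats the EPnI at least when its remainder exceeds $n\ln(e/2)\approx0.31n$. It does not contain the EPnI, which remains the better bound near thermal inputs of different temperatures.

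Both bounds come from an inequality for four inputs, in which we allow side information and amplification. For $\lambda>1$, let $X\boxplus_\lambda Y$ be the amplifier output $\sqrt{\lambda}R^X+\sqrt{|\lb|}\,TR^Y$, where $T$ reverses the sign of every $P_j$. For $\lambda<1$ set $T=\openone$. A \emph{source} is an $n$-mode system of finite energy together with a quantum memory of finite entropy, in an arbitrary joint state. The memory may be trivial. Sources are \emph{independent} if their total state is a tensor product. Let $M$ denote all the memories together, and define the deficit
\begin{align}\label{Eq:Deficit}
\delta_\mu(X,Y)=S(X\boxplus_\lambda Y|M)-\mu S(X|M)-\mb S(Y|M)-n\kappa_\mu,
\qquad
\kappa_\mu=\mu\ln\frac{\lambda}{\mu}+\mb\ln\frac{|\lb|}{\mb}.
\end{align}
For sources we read Eq.~(\ref{Eq:K}) as $K(X_1,X_2)=I(X_+:X_-|M)$. Then for any four independent sources $X_1,X_2,Y_1,Y_2$, any $\lambda>0$ with $\lambda\neq1$, and any $0<\mu<1$,
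\begin{align}\label{Eq:Four}
\frac14\sum_{i,j=1}^2\delta_\mu(X_i,Y_j)\geq r_\mu\big(K(X_1,X_2),K(Y_1,Y_2)\big).
\end{align}
Let $X_1,X_2$ be copies of one source and $Y_1,Y_2$ copies of another. Then Eq.~(\ref{Eq:Four}) gives Eq.~(\ref{Eq:MainExp}) with every entropy conditioned on the memories, for beam splitters and amplifiers alike. This strengthens the conditional EPI of \cite{DT18} for inputs with separate memories.

The leading coefficient $\mu\mb/2$ in Eq.~(\ref{Eq:Four}) is optimal for every $\lambda$ and $\mu$. In the two-input bound, Eq.~(\ref{Eq:Main}), it is within a factor $1/\max\{\lambda,\lb\}\leq2$ of optimal. The examples that show this are in the Methods section.

\section{Applications to classical capacity}

Write $\Smin(\cE)=\inf_\rho S(\cE(\rho))$ for the minimum output entropy. In $k$ uses of $\cE_{\lambda,\sigma}$ the environment is $\sigma^{\otimes k}$, and $K(\sigma^{\otimes k})=kK(\sigma)$. Dropping the terms of Eq.~(\ref{Eq:Main}) that involve the signal gives
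\begin{align}\label{Eq:MOE}
\frac1k\Smin\left(\cE_{\lambda,\sigma}^{\otimes k}\right)\geq \lb S(\sigma)+\frac{\lambda\lb}{2}K(\sigma).
\end{align}
So the regularized minimum output entropy is positive unless $\sigma$ is a pure Gaussian state. Under the assumptions of Eq.~(\ref{Eq:OldUB}) we obtain
\begin{align}\label{Eq:NewUB}
C(\cE_{\lambda,\sigma},N)\leq g\left(\lambda N+\lb N_E\right)-\lb S(\sigma)-\frac{\lambda\lb}{2}K(\sigma).
\end{align}
For a one-photon environment this is lower than Eq.~(\ref{Eq:OldUB}) by $\lambda\lb$ bits. For the number state $|\ell\rangle$ with $\ell\geq1$, it is lower by at least $\frac12\lambda\lb\ln(\pi\ell)$ nats. Lemma~\ref{Lem:Capacity} gives a version with a free parameter, which also improves Eq.~(\ref{Eq:OldUB}) for mixed environments with large enough $K(\sigma)$.

At rational transmissivity, Eq.~(\ref{Eq:MOE}) has the right order of magnitude for every finite-energy environment. If $\lambda=a/d$ with integers $0<a<d$, then for all $k$,
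\begin{align}\label{Eq:WeakAdd}
\frac{1}{4d^3}\,\Smin(\cE_{\lambda,\sigma})\leq\frac1k\Smin\left(\cE_{\lambda,\sigma}^{\otimes k}\right)\leq\Smin(\cE_{\lambda,\sigma}).
\end{align}
For $\lambda=1/2$ the constant $4d^3$ can be replaced by $4$. The constants depend neither on the energy of $\sigma$ nor on its number of modes. Weak additivity of this kind was studied by Montanaro for R\'enyi entropies of random channels \cite{Montanaro13}. The proofs are in the Appendix.

\section{Non-Gaussianity as a mutual information}\label{Sec:K}

The correlation between $X_+$ and $X_-$ was proposed as a measure of non-Gaussianity by Bu and Li \cite{BL25} and by Hahn and Takagi \cite{HT25}. We collect the properties we need. Mutual information is defined as the relative entropy between a state and the product of its marginals. Hence $K(X)$ is defined for every state, is additive under tensor products, and is lower semicontinuous in trace norm. It is unchanged by the parity operation $R^X\mapsto-R^X$, whose result we denote by $-X$. At finite energy,
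\begin{align}\label{Eq:KFormula}
K(X)=S(X_+)+S(X_-)-2S(X).
\end{align}

If $X$ is Gaussian, then $X_+$ and $X_-$ are jointly Gaussian and uncorrelated, so $K(X)=0$. Conversely, suppose $K(X)=0$. For each $\xi\in\mathbb{R}^{2n}$, the observables $\xi\cdot R^{X_1}$ and $\xi\cdot R^{X_2}$ are independent random variables whose sum and difference are independent. They are normal by the Kac--Bernstein theorem \cite{Kac39,Feller71}, so $X$ has a Gaussian characteristic function. Stable and conditional versions of this known characterization are given in \cite{Cuesta20,HZH26}.

Two copies of the number state $|\ell\rangle$ are in the state $\frac{1}{2^\ell\ell!}(a_+^{\dagger2}-a_-^{\dagger2})^\ell|0,0\rangle$, where $a_\pm$ are the annihilation operators of $X_\pm$. Its Schmidt probabilities are
\begin{align}
4^{-\ell}\binom{2j}{j}\binom{2\ell-2j}{\ell-j}\leq4^{-\ell}\binom{2\ell}{\ell}\leq\frac{1}{\sqrt{\pi\ell}},\qquad 0\leq j\leq\ell .
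\end{align}
Thus $K(|1\rangle)=2\ln2$, and $K(|\ell\rangle)\geq\ln(\pi\ell)$ for all $\ell\geq1$.

\section{Entropy inequalities with quantum memory}

We use two theorems of De Palma and Trevisan. In this section all bosonic systems have finite energy, and $M$ is any quantum system of finite entropy.

The first is the conditional EPI \cite[Theorem 6]{DT18}. If $I(X:Y|M)=0$, then for every $\lambda>0$ with $\lambda\neq1$ and every $0<\mu<1$,
\begin{align}\label{Eq:CondEPI}
S(X\boxplus_\lambda Y|M)\geq\mu S(X|M)+\mb S(Y|M)+n\kappa_\mu .
\end{align}

The second is the generalized strong subadditivity \cite[Theorems 1 and 4]{DT21}, a quantum Brascamp--Lieb inequality. Let $A$ be a bosonic system. Let $B_1,\dots,B_s$ be real matrices such that each vector $B_iR^A$ obeys the canonical commutation relations, and so defines a subsystem $A_i$. Suppose that weights $c_i\geq0$ and a positive definite matrix $\alpha$ satisfy
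\begin{align}\label{Eq:Frame}
\sum_ic_iB_i^{\mathsf T}\left(B_i\alpha B_i^{\mathsf T}\right)^{-1}B_i=\alpha^{-1}.
\end{align}
Then every joint state of $AM$ obeys
\begin{align}\label{Eq:GSSA}
S(A|M)-\sum_ic_iS(A_i|M)\leq\frac12\ln\det\alpha-\sum_i\frac{c_i}{2}\ln\det\left(B_i\alpha B_i^{\mathsf T}\right).
\end{align}
The scaling condition required in \cite{DT21} follows on multiplying Eq.~(\ref{Eq:Frame}) by $\alpha$ and taking the trace.

An EPI for correlated inputs is derived from Eq.~(\ref{Eq:GSSA}) in \cite{DT21}. We need a variant that averages over the relative sign of the inputs. For $\mu\leq1/2$, and with no independence assumption on $X$, $Y$ and $M$,
\begin{align}\label{Eq:Signs}
\frac12\Big[S(X\boxplus_\lambda Y|M)+S(X\boxplus_\lambda(-Y)|M)\Big]\geq\mu S(X|M)+\mb S(Y|XM)+n\kappa_\mu .
\end{align}
For $\mu\geq1/2$ the same holds with $\mb S(Y|M)+\mu S(X|YM)+n\kappa_\mu$ on the right.

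\section{Proof of the four-input inequality}

There are two ways to pair $X_1,X_2$ with $Y_1,Y_2$. For each pairing, send the two outputs through a balanced beam splitter. The sum port is the same system in both cases, namely $Z_+=X_+\boxplus_\lambda Y_+$. The difference port is $X_-\boxplus_\lambda Y_-$ in one case and $X_-\boxplus_\lambda(-Y_-)$ in the other. Equation~(\ref{Eq:Signs}), with $Z_+$ as part of the memory, then shows that the deficits control the information $Z_+$ carries about $X_-Y_-$. They also control the deficit of the pair $X_+,Y_+$ conditioned on $X_-Y_-$. By the EPI for $X_+$ and $Y_+$, these two quantities add up to at least a weighted mean of $K(X_1,X_2)$ and $K(Y_1,Y_2)$. The full argument is in the Methods section.

Several ingredients have classical precedents. Rotating two copies is the standard way to identify Gaussian optimizers \cite{Lieb90,GN14}. Applying the chain rule to different pairings of four variables is borrowed from the proof of Marton's conjecture by Gowers, Green, Manners and Tao \cite{GGMT25}. When $X_1$ and $X_2$ are copies of $X$, Eq.~(\ref{Eq:Four}) gives $\delta_\mu(X,Y_1)+\delta_\mu(X,Y_2)\geq\mu\mb K(Y_1,Y_2)$. This resembles the entropic Ruzsa triangle inequality, known for differential entropy \cite{KM14} and for qudit convolutions \cite{Goodarzi26}. For continuous variables that inequality has a slack proportional to the dimension even on identical Gaussians, so it does not control small EPI deficits.

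\section{Discussion/outlook}

At $\lambda=1/2$ the remainder in Eq.~(\ref{Eq:Main}) is close to the best possible for each individual state. Suppose that Eq.~(\ref{Eq:KS}) holds with an added term $f(X)+f(Y)$, where $f(-X)=f(X)$. Take $Y$ to be a copy of $X$, then of $-X$, and add the two inequalities. By Eq.~(\ref{Eq:KFormula}), $f(X)\leq K(X)/4$ for every finite-energy $X$. We have shown that $f=K/8$ is admissible. The same two choices of $Y$ in Eq.~(\ref{Eq:Main}) show that the entropy gains $S(X_+)-S(X)$ and $S(X_-)-S(X)$ are within a factor $3$ of each other.

The main question we leave open is whether a remainder of this type can be added to the EPnI itself at unequal entropies. Our proof conditions on quantum systems. With such conditioning the exponential EPI is already the best bound in terms of the input entropies \cite{DT18}, so the argument does not reach the photon-number form. We also do not know whether Eq.~(\ref{Eq:WeakAdd}) has an analogue for irrational $\lambda$.

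\section{Methods}

{\bf Proof of Eq.~(\ref{Eq:Signs})}

Let $\mu\leq1/2$ and $A=XY$. Choose
\begin{align}
B_\pm=\left(\sqrt{\lambda}\,\openone,\ \pm\sqrt{|\lb|}\,T\right),\quad
B_0=(\openone,\ 0),\quad
c_\pm=\frac{1}{2\mb},\quad c_0=\frac{\mb-\mu}{\mb},\quad
\alpha=\frac{\mu}{\lambda}\openone\oplus\frac{\mb}{|\lb|}\openone ,
\end{align}
where $\openone$ is the $2n\times2n$ identity. The three subsystems are $X\boxplus_\lambda(\pm Y)$ and $X$. We have $B_\pm\alpha B_\pm^{\mathsf T}=\openone$ and $B_0\alpha B_0^{\mathsf T}=(\mu/\lambda)\openone$. On the left of Eq.~(\ref{Eq:Frame}) the off-diagonal blocks cancel, leaving
\begin{align}
\left(\frac{\lambda}{\mb}+\frac{\mb-\mu}{\mb}\,\frac{\lambda}{\mu}\right)\openone\oplus\frac{|\lb|}{\mb}\openone=\alpha^{-1}.
\end{align}
The right side of Eq.~(\ref{Eq:GSSA}) is $n(1-c_0)\ln(\mu/\lambda)+n\ln(\mb/|\lb|)=-n\kappa_\mu/\mb$. Multiplying that inequality by $\mb$ shows that the left side of Eq.~(\ref{Eq:Signs}) is at least
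\begin{align}
\mb S(XY|M)-(\mb-\mu)S(X|M)+n\kappa_\mu=\mu S(X|M)+\mb S(Y|XM)+n\kappa_\mu .
\end{align}
For $\mu\geq1/2$, keep $\alpha$ and $B_\pm$, and use $B_0=(0,\openone)$, $c_\pm=1/(2\mu)$ and $c_0=(\mu-\mb)/\mu$.

\medskip
{\bf Details of proof of Eq.~(\ref{Eq:Four})}

Every entropy and mutual information in this proof is conditioned on the four memories $M$, which we omit from the notation. All systems that occur have finite entropy. Write $K_X=K(X_1,X_2)$, $K_Y=K(Y_1,Y_2)$ and $Z_{ij}=X_i\boxplus_\lambda Y_j$, and let $D=\frac12\sum_{i,j}\delta_\mu(X_i,Y_j)$. Assume first that $\mu\leq1/2$. Set
\begin{align}
Z_+=X_+\boxplus_\lambda Y_+,\qquad Z_-=X_-\boxplus_\lambda Y_-,\qquad Z_-'=X_-\boxplus_\lambda(-Y_-).
\end{align}
Comparing quadratures shows that a balanced beam splitter maps $(Z_{11},Z_{22})$ to $(Z_+,Z_-)$, and $(Z_{12},Z_{21})$ to $(Z_+,Z'_-)$. The two members of each original pair are built from disjoint sets of sources, so their conditional entropies add. Therefore
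\begin{align}
\sum_{i,j}S(Z_{ij})=S(Z_+Z_-)+S(Z_+Z'_-)=2S(Z_+)+S(Z_-|Z_+)+S(Z'_-|Z_+).
\end{align}
The system $Z_+$ is a subsystem of $X_+Y_+$, and hence is disjoint from $X_-Y_-$. We may thus apply Eq.~(\ref{Eq:Signs}) to $X_-$ and $Y_-$ with memory $Z_+M$:
\begin{align}\label{Eq:Step1}
\frac12\sum_{i,j}S(Z_{ij})\geq S(Z_+)+\mu S(X_-|Z_+)+\mb S(Y_-|X_-Z_+)+n\kappa_\mu .
\end{align}

Now define
\begin{align}
u&=I(X_-:Z_+),\qquad v=I(Y_-:Z_+|X_-),\\
w&=S(Z_+|X_-Y_-)-\mu S(X_+|X_-)-\mb S(Y_+|Y_-)-n\kappa_\mu .
\end{align}
Strong subadditivity gives $u,v\geq0$. The $X$ systems with their memories are independent of the $Y$ systems with theirs. So Eq.~(\ref{Eq:CondEPI}) applies to $X_+$ and $Y_+$ with memory $X_-Y_-M$, and gives $w\geq0$. The same independence and the chain rule give
\begin{align}
S(X_-|Z_+)&=S(X_-)-u,\qquad S(Y_-|X_-Z_+)=S(Y_-)-v,\\
S(Z_+)&=\mu S(X_+|X_-)+\mb S(Y_+|Y_-)+n\kappa_\mu+w+u+v.\label{Eq:Zplus}
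\end{align}
Substitute these into Eq.~(\ref{Eq:Step1}). Since $S(X_+|X_-)+S(X_-)=S(X_1)+S(X_2)$, and likewise for $Y$, the result is
\begin{align}\label{Eq:Step2}
D\geq w+\mb u+\mu v .
\end{align}

Next apply Eq.~(\ref{Eq:CondEPI}) to $X_+$ and $Y_+$ with memory $M$ alone. This gives $S(Z_+)\geq\mu S(X_+)+\mb S(Y_+)+n\kappa_\mu$. Comparing with Eq.~(\ref{Eq:Zplus}), we find
\begin{align}\label{Eq:Step3}
w+u+v\geq\mu K_X+\mb K_Y .
\end{align}
Data processing and independence also give $v\leq I(Y_-:X_+Y_+|X_-)=K_Y$. As $\mu\leq\mb\leq1$, Eqs.~(\ref{Eq:Step2}) and (\ref{Eq:Step3}) yield both
\begin{align}
D&\geq\mu(w+u+v)\geq\mu^2K_X+\mu\mb K_Y,\\
D&\geq\mb(w+u+v)-(\mb-\mu)v\geq\mu\mb K_X+\mu^2K_Y .
\end{align}
In the second line we used $\mb^2-\mb+\mu=\mu^2$. The larger of the two right sides is $2r_\mu(K_X,K_Y)$, which proves Eq.~(\ref{Eq:Four}). For $\mu\geq1/2$, use the second form of Eq.~(\ref{Eq:Signs}) and exchange $(X,\mu)$ with $(Y,\mb)$ from Eq.~(\ref{Eq:Step1}) onwards.

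Taking two copies each of independent sources $X$ and $Y$, we obtain
\begin{align}\label{Eq:Two}
S(X\boxplus_\lambda Y)\geq\mu S(X)+\mb S(Y)+n\kappa_\mu+r_\mu\big(K(X),K(Y)\big),\qquad 0<\mu<1.
\end{align}
For a beam splitter, $\mu=\lambda$ gives $\kappa_\mu=0$ and hence Eq.~(\ref{Eq:Main}). The value of $\mu$ in Eq.~(\ref{Eq:MainExp}) gives that inequality. So far the inputs have finite energy.

\medskip
{\bf Removing the energy assumption}

Let $0<\lambda<1$, with no memories. Let $\Psi$ be a function of two $n$-mode states that is bounded below and lower semicontinuous in trace norm, with the value $+\infty$ allowed. We show that if $S(X\boxplus_\lambda Y)\geq\Psi(\rho_X,\rho_Y)$ for independent finite-energy states, then the same holds for all independent states. Since $S$ and $K$ are lower semicontinuous, this applies to Eq.~(\ref{Eq:Two}) for each fixed $\mu$. It also applies to Eq.~(\ref{Eq:EPnI}), solved for the output entropy.

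For $0<t<1$, let $V_t$ be the isometry that splits off a fraction $1-t$ of each mode at a beam splitter with a vacuum port. Heterodyne detection of that fraction has the Kraus operators
\begin{align}\label{Eq:Kraus}
F_z=\pi^{-n/2}(\openone\otimes\langle z|)V_t=\pi^{-n/2}e^{-|z|^2/2}\;t^{\hat N/2}\,e^{\sqrt{1-t}\,z^*\cdot a},\qquad z\in\mathbb{C}^n .
\end{align}
Here $|z\rangle$ is a coherent state, $a$ is the vector of annihilation operators, and $\hat N$ is the total photon number. The last expression is valid on vectors with finitely many photons. We have $\|F_z\|\leq\pi^{-n/2}$ and $\int F_z^\dagger F_z\,d^{2n}z=\openone$. For a state $\rho$, write $F_z\rho F_z^\dagger=p(z)\rho^z$ with $\Tr\rho^z=1$. We need three facts.

(i) Each $\rho^z$ has finite energy. Indeed, for $t<t'<1$, Eq.~(\ref{Eq:Kraus}) expresses $F_z$ as $(t/t')^{\hat N/2}$ times a multiple of a Kraus operator for $t'$. Hence $\hat N^{1/2}F_z$ is bounded.

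(ii) As $t\to1$ with $z$ fixed, $F_z\to\pi^{-n/2}e^{-|z|^2/2}\openone$ on vectors with finitely many photons. By the uniform norm bound the convergence is strong. So $p(z)\to\pi^{-n}e^{-|z|^2}$, and $\rho^z\to\rho$ in trace norm.

(iii) $\int p(z)S(\rho^z)\,d^{2n}z\leq S(\rho)$ \cite{Lindblad72,Ozawa86}. This is concavity of entropy: $F_z\rho F_z^\dagger$ has the same nonzero spectrum as $\sqrt\rho F_z^\dagger F_z\sqrt\rho$, whose integral is $\rho$.

Measure $X$ and $Y$ in this way, with outcomes $x$ and $y$. Let $Z=X\boxplus_\lambda Y$, and let $W$ be the other output, with quadratures $\sqrt{\lb}R^X-\sqrt\lambda R^Y$. By Eq.~(\ref{Eq:Kraus}),
\begin{align}
F^X_x\otimes F^Y_y=F^Z_z\otimes F^W_{z'},\qquad z=\sqrt\lambda\,x+\sqrt{\lb}\,y,\quad z'=\sqrt{\lb}\,x-\sqrt\lambda\,y .
\end{align}
Given $x$ and $y$, the output is $\rho_X^x\boxplus_\lambda\rho_Y^y$. Its conditional average over $z'$ at fixed $z$ is $\rho_Z^z$. Using (iii), concavity, and then (i), we get
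\begin{align}
S(Z)\geq\iint p_X(x)p_Y(y)\,S(\rho_X^x\boxplus_\lambda\rho_Y^y)\,d^{2n}x\,d^{2n}y
\geq\iint p_X(x)p_Y(y)\,\Psi(\rho_X^x,\rho_Y^y)\,d^{2n}x\,d^{2n}y .
\end{align}
Let $t\to1$. By (ii), lower semicontinuity, and Fatou's lemma applied to $\Psi-\inf\Psi$, the lower limit of the right side is at least $\Psi(\rho_X,\rho_Y)$.

\medskip
{\bf Optimality of the coefficients}

The examples have one mode and no memory. Let $\tau_N$ be the thermal state with mean photon number $N$, whose entropy is $g(N)=\ln(eN)+o(1)$ as $N\to\infty$.

In Eq.~(\ref{Eq:Four}), let $X_1,X_2$ be thermal with photon number $\mu N/\lambda$. Let $Y_1,Y_2$ be thermal with photon numbers $(1\pm\epsilon)\mb N/|\lb|$. The outputs are thermal with photon numbers $(1\pm\mb\epsilon)N+O(1)$, and $K(X_1,X_2)=0$. As $N\to\infty$ we have $K(Y_1,Y_2)\to-\ln(1-\epsilon^2)$, while the left side of Eq.~(\ref{Eq:Four}) tends to
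\begin{align}
\frac12\left[\ln(1-\mb^2\epsilon^2)-\mb\ln(1-\epsilon^2)\right]=\frac{\mu\mb}{2}\epsilon^2+O(\epsilon^4).
\end{align}
Letting $\epsilon\to0$ shows that the coefficient $\mu\mb/2$ cannot be increased.

In Eq.~(\ref{Eq:Main}), let $X$ be the vacuum and let $Y$ be in the state $(1-\epsilon)\tau_0+\epsilon\tau_N$. The output is $(1-\epsilon)\tau_0+\epsilon\tau_{\lb N}$, and $Y_\pm$ are in the state $(1-\epsilon)^2\tau_0+2\epsilon(1-\epsilon)\tau_{N/2}+\epsilon^2\tau_N$. The entropy of each mixture is within $\ln3$ of the mean entropy of its components. So, as $N\to\infty$,
\begin{align}
S(X\boxplus_\lambda Y)-\lambda S(X)-\lb S(Y)=\lambda\epsilon\ln N+O(1),\qquad K(Y)=2\epsilon(1-\epsilon)\ln N+O(1).
\end{align}
Now let $\epsilon\to0$, and repeat the example with the inputs exchanged. The leading coefficient in Eq.~(\ref{Eq:Main}) therefore cannot exceed $\frac12\min\{\lambda,\lb\}=\frac12\lambda\lb/\max\{\lambda,\lb\}$.

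\medskip
{\bf Comparison of Eq.~(\ref{Eq:MainExp}) with Eq.~(\ref{Eq:EPnI})}

We have $g(x)=1+\int_0^1\ln(x+s)\,ds$. Jensen's inequality gives $e^{g(x)}\leq e(x+\frac12)$ and $\frac{d}{dx}e^{g(x)}=e^{g(x)}\int_0^1(x+s)^{-1}ds\geq e$. Since $g(0)=0$, it follows that $1+ex\leq e^{g(x)}\leq\frac e2(1+ex)$. Hence, for $x,y\geq0$ and $0<\lambda<1$,
\begin{align}\label{Eq:Gap}
g(\lambda x+\lb y)\leq\ln\left(\lambda e^{g(x)}+\lb e^{g(y)}\right)+\ln(e/2).
\end{align}
So the EPnI bound on $S(X\boxplus_\lambda Y)$ exceeds the first term on the right of Eq.~(\ref{Eq:MainExp}) by at most $n\ln(e/2)$.

\appendix

\section{Implications for classical capacities}

Throughout, $0<\lambda<1$. For a finite-energy state $\sigma$, let $S_\pm(\sigma)$ be the entropies of the sum and difference ports of a balanced beam splitter fed with $\sigma\otimes\sigma$.

\begin{lemma}\label{Lem:Capacity}
Let $\sigma$ be a one-mode state with zero mean and mean photon number $N_E<\infty$. For every $0<\mu<1$,
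\begin{align}\label{Eq:MuUB}
C(\cE_{\lambda,\sigma},N)\leq g\left(\lambda N+\lb N_E\right)-\mb S(\sigma)-\kappa_\mu-\frac{\mu\mb}{2}K(\sigma).
\end{align}
\end{lemma}

\begin{proof}
We follow \cite{KS13}. Take any ensemble of $k$-mode signals whose average state has at most $kN$ photons on average. Because $\sigma$ has zero mean, the average output has mean photon number at most $k(\lambda N+\lb N_E)$. Its entropy is therefore at most $kg(\lambda N+\lb N_E)$. Apply Eq.~(\ref{Eq:Two}) with $Y$ in the state $\sigma^{\otimes k}$, and use $S(X)\geq0$ and $r_\mu(x,y)\geq\frac12\mu\mb y$. Every signal then has output entropy at least $k\left[\mb S(\sigma)+\kappa_\mu+\frac12\mu\mb K(\sigma)\right]$. So the Holevo information per use is at most the right side of Eq.~(\ref{Eq:MuUB}) for every $k$. The same bound follows for the capacity \cite{SW97,Holevo98}.
\end{proof}

The choice $\mu=\lambda$ gives Eq.~(\ref{Eq:NewUB}). The choice $\mu=\lambda/(\lambda+\lb e^{S(\sigma)})$ gives $\mb S(\sigma)+\kappa_\mu=\ln(\lambda+\lb e^{S(\sigma)})$. By Eq.~(\ref{Eq:Gap}), it improves Eq.~(\ref{Eq:OldUB}) whenever $\frac12\mu\mb K(\sigma)>\ln(e/2)$.

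For Eq.~(\ref{Eq:WeakAdd}) we also need a good signal for a single use of the channel. We build one from copies of the environment state.

\begin{lemma}\label{Lem:Signal}
Let $\sigma$ be a finite-energy state of $n$ modes. Let $\lambda=a/d$, where $d=a+b$ and $a,b$ are positive integers. Then
\begin{align}
\Smin(\cE_{\lambda,\sigma})\leq\frac{2a^2(b+1)^2}{d}\,S_-(\sigma).
\end{align}
\end{lemma}

\begin{proof}
Let $U$ and $V$ be disjoint index sets of sizes $p=ab$ and $q=a$. Take independent systems $Y_i$, $i\in U\cup V$, each in the state $\sigma$. A subspace $L\subseteq\mathbb{R}^{U\cup V}$ defines the subsystem generated by the quadratures $\sum_i\xi_iR^{Y_i}$ with $\xi\in L$. Write $S(L)$ for its entropy, which is finite. Orthogonal subspaces define disjoint subsystems.

For a nonempty set $J\subseteq U\cup V$, let $H_J$ be the space of vectors supported on $J$ whose entries sum to zero. We claim that
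\begin{align}\label{Eq:Hyper}
S(H_J)\leq(|J|-1)S_-(\sigma).
\end{align}
This is trivial if $|J|=1$. Otherwise consider the unit vectors $(e_i-e_j)/\sqrt2$ with $i<j$ in $J$. Each defines a subsystem of entropy $S_-(\sigma)$, and their projectors sum to $|J|/2$ times the projector onto $H_J$. So Eq.~(\ref{Eq:Frame}) holds for the system defined by $H_J$, with $\alpha=\openone$ and all weights equal to $2/|J|$. There are $|J|(|J|-1)/2$ such vectors, and Eq.~(\ref{Eq:GSSA}) gives the claim.

Let $\xi=p\,1_V-q\,1_U$, where $1_J$ is the indicator vector of $J$. Then $H_{U\cup V}$ is the orthogonal sum of $H_U$, $H_V$ and $\mathbb{R}\xi$. The Araki--Lieb inequality \cite{AL70}, subadditivity and Eq.~(\ref{Eq:Hyper}) give
\begin{align}
S(\mathbb{R}\xi)\leq S(H_{U\cup V})+S(H_U)+S(H_V)\leq2(p+q)S_-(\sigma)=2a(b+1)S_-(\sigma).
\end{align}

Fix $j\in V$ and let $\eta=p\,e_j-q\,1_U$. If $q=1$, then $\eta=\xi$. Otherwise $\eta$ and $\xi-\eta$ have disjoint supports and define independent systems. Mixing these at transmissivity $|\eta|^2/|\xi|^2$ yields the system defined by $\xi$, so Eq.~(\ref{Eq:KS}) applies. In both cases,
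\begin{align}
S(\mathbb{R}\eta)\leq\frac{|\xi|^2}{|\eta|^2}S(\mathbb{R}\xi)=\frac{q(p+q)}{p+q^2}S(\mathbb{R}\xi)=\frac{a(b+1)}{d}S(\mathbb{R}\xi).
\end{align}
Finally, let $X$ have the quadratures $-p^{-1/2}\sum_{i\in U}R^{Y_i}$. It is independent of $Y_j$. Since $pq^2/|\eta|^2=a/d=\lambda$, the system defined by $\eta$ is $X\boxplus_\lambda Y_j$. Hence $\Smin(\cE_{\lambda,\sigma})\leq S(\mathbb{R}\eta)$, and the last two displays complete the proof.
\end{proof}

\begin{lemma}\label{Lem:Weak}
Let $\lambda=a/d$ with integers $0<a<d$. Let $\sigma_1,\dots,\sigma_k$ be finite-energy states, each of any finite number of modes. Then
\begin{align}
\frac{1}{4d^3}\sum_{j=1}^k\Smin(\cE_{\lambda,\sigma_j})\leq\Smin\Big(\bigotimes_{j=1}^k\cE_{\lambda,\sigma_j}\Big)\leq\sum_{j=1}^k\Smin(\cE_{\lambda,\sigma_j}).
\end{align}
For $\lambda=1/2$, the constant $4d^3$ can be replaced by $4$.
\end{lemma}

\begin{proof}
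Product signals give the upper bound. For the lower bound, apply Eq.~(\ref{Eq:Main}) with $Y$ in the state $\bigotimes_j\sigma_j$. Additivity of $K$ and Eq.~(\ref{Eq:KFormula}) give
\begin{align}\label{Eq:SumLower}
\Smin\Big(\bigotimes_j\cE_{\lambda,\sigma_j}\Big)\geq\sum_j\left[\lb S(\sigma_j)+\frac{\lambda\lb}{2}K(\sigma_j)\right]\geq\frac{\lambda\lb}{2}\sum_j\big[S_+(\sigma_j)+S_-(\sigma_j)\big].
\end{align}
Put $b=d-a$, so that $\lambda\lb=ab/d^2$. By Lemma~\ref{Lem:Signal}, together with $(b+1)^2\leq4b^2$ and $4ab\leq d^2$,
\begin{align}
\Smin(\cE_{\lambda,\sigma_j})\leq\frac{4a(b+1)^2d}{b}\cdot\frac{\lambda\lb}{2}S_-(\sigma_j)\leq4d^3\cdot\frac{\lambda\lb}{2}S_-(\sigma_j).
\end{align}
Summing over $j$ and using Eq.~(\ref{Eq:SumLower}) proves the lower bound.

For $\lambda=1/2$, use $\sigma_j$ and its parity reflection as signals. Their outputs have entropies $S_+(\sigma_j)$ and $S_-(\sigma_j)$, so $S_+(\sigma_j)+S_-(\sigma_j)\geq2\Smin(\cE_{1/2,\sigma_j})$. Equation~(\ref{Eq:SumLower}) then gives the constant $4$.
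\end{proof}

\end{document}
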